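\documentclass[onecolumn,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\Drc}{D_{\mathrm{rc}}}
\newcommand{\dmin}{d_{\min}}

\begin{document}

\title{Alphabet-free bounds for lossy source coding under bounded additive distortion, and the worst-case redundancy of memoryless sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
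\maketitle

\subsection*{\centering Abstract}
\textit{We study fixed-rate lossy compression of $n$ letters under an additive distortion measure with per-letter values in $[0,1]$, on finite alphabets of any size. Shannon's distortion-rate function is the maximum, over a slope parameter, of an expectation. We show that moving the maximum inside the expectation, on a grid of $n$ slopes, gives the average distortion of the best code of rate $R$. For every hidden Markov source with $S$ states the error per letter is $O((1+R^{-1}\log(2nS))/n)$, with an absolute constant. An explicit prior attains the converse of Elkayam and Feder to the same accuracy. For memoryless sources we find the asymptotics of the largest possible gap between the best code and Shannon's function, uniformly in the size of the code. At a fixed rate $R$ this gap is $(1+o(1))\sqrt{R/(4\pi n\log n)}$. Finally, at a fixed rate, the worst-case loss from using a memoryless prior on a memoryless source has the same order, $1/\sqrt{n\log n}$.}

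\section{Introduction}
Elkayam and Feder \cite{EF} reduced fixed-rate lossy compression under an average distortion constraint to the choice of a prior on the reproduction space. Their bounds hold for an arbitrary source. For a block of $n$ letters, however, the prior lives on an exponentially large set. They left its optimization open even for memoryless sources, and observed numerically that memory in the prior can help. The classical refinements of Shannon's theorem \cite{Shannon,Pilc,ZYW} are explicit, but they fix the source and their remainders depend on it. This leaves three questions:
\begin{enumerate}
\item \textbf{Prior}: Which prior should be used, and what distortion does it give?
\item \textbf{Redundancy}: How far from Shannon's function can the best code of length $n$ be?
\item \textbf{Memory}: How much is lost by using a memoryless prior?
\end{enumerate}
We answer them for additive distortion measures with per-letter values in $[0,1]$. The alphabets are finite, but no bound depends on their sizes, and no regularity of the distortion-rate function is assumed.

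For the first question we splice the priors that are optimal in Shannon's problem at two neighboring slopes. The distortion of this prior is given by Shannon's dual formula with the maximum and the expectation exchanged, and no code does much better (Theorems \ref{thm:ach} and \ref{thm:conv}). At a fixed rate the error in the total distortion is $O(\log n+\Gamma)$, where $\Gamma$ measures the dependence between the two sides of a cut in the source block. For hidden Markov sources with $S$ states, $\Gamma\le\log((n+1)S)$, with no stationarity or mixing assumption.

For the second question we determine the worst-case redundancy of memoryless sources as $n\to\infty$, with its constant, for all code sizes (Theorem \ref{thm:minimax}). At a fixed rate $R$ it is asymptotic to
$$\sqrt{\frac{R}{4\pi n\log n}}$$
per letter. This is much larger than the order $(\log n)/n$ known for a fixed regular source. For the third question we show that, at a fixed rate, there are memoryless sources on which every product prior loses a constant fraction of this amount against the best code (Theorem \ref{thm:memory}).

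\subsection{Notation}
Logarithms are natural, $h$ is the binary entropy function, and $z_\pm=\max\{\pm z,0\}$. Random variables are mostly written in capitals, and blocks of length $n$ in bold. The number of codewords is an integer $M\ge2$, and throughout
$$T\triangleq\log M,\qquad R\triangleq T/n .$$
The expected maximum of $M$ independent standard Gaussian variables is $\mu_M$.

\section{Problem setting}
Let $\cX,\cY$ be finite sets, let $d:\cX\times\cY\to[0,1]$, and let $d(\bx,\by)=\sum_i d(x_i,y_i)$. The source $\bX$ has an arbitrary distribution $P$ on $\cX^n$. Given a code, $\dmin(\bx)$ is the smallest distortion between $\bx$ and a codeword. Let $D(P,M)$ be the minimum of $\E\dmin(\bX)$ over codes with at most $M$ words. Let $\Drc(P,Q,M)$ be the mean of $\dmin(\bX)$ when $M$ words are drawn independently from a prior $Q$ on $\cY^n$. These are total distortions, not divided by $n$.

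We use the functional of \cite{EF} in its variational form \cite[Sec.~V]{EF}:
$$\tilde D(1/M,Q)=\min_{W:\ W(\by|\bx)\le MQ(\by)}\E_{P\times W}\,d(\bX,\bY),\qquad
\hat D(P,M)\triangleq\min_Q\tilde D(1/M,Q).$$
The converse of \cite{EF} is $\hat D(P,M)\le D(P,M)$. A random code contains $\by$ with probability at most $MQ(\by)$, so also
\begin{equation}\label{eq:rcfeasible}
\tilde D(1/M,Q)\le \Drc(P,Q,M).
\end{equation}

For $\tau>0$ let $Q_\tau$ maximize $\E\log\sum_{\by}Q(\by)e^{-d(\bX,\by)/\tau}$, and put
$$J_\tau(\bx)\triangleq-\tau\log\sum_{\by}Q_\tau(\by)e^{-d(\bx,\by)/\tau}\in[0,n].$$
The following facts are classical \cite{Csiszar}. The function $J_\tau$ is unique on the support of $P$. The maximizers are characterized by the Kuhn--Tucker conditions
\begin{equation}\label{eq:kkt}
\E\, e^{(J_\tau(\bX)-d(\bX,\by))/\tau}\le1\ \text{ for all }\by,\quad\text{with equality if }Q_\tau(\by)>0 .
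\end{equation}
Shannon's distortion-rate function of the block is
\begin{equation}\label{eq:shannon}
\min_{I(\bX;\bY)\le T}\E\,d(\bX,\bY)=\sup_{\tau>0}\E\big(J_\tau(\bX)-\tau T\big).
\end{equation}
For a memoryless source the product of single-letter maximizers satisfies \eqref{eq:kkt}. We then take $Q_\tau$ to be this product, and $J_\tau$ is a sum of single-letter terms.

\begin{definition}
Let $\tau_j=j/T$, and for $1\le j\le n$ write $Q_j,J_j$ for $Q_{\tau_j},J_{\tau_j}$. Define
$$\psi(\bx)\triangleq\max_{1\le j\le n}\big(J_j(\bx)-\tau_jT\big),\qquad
\Gamma\triangleq\E\max_{0\le k\le n}\imath_k(\bX),\qquad
\imath_k(\bx)\triangleq\log\frac{P(\bx)}{P(x_1^k)P(x_{k+1}^n)} .$$
\end{definition}
Note that $\psi\ge-1$, that $\tau_j\le1/R$ for $j\le n$, and that $\imath_0=\imath_n=0$.

\section{Achievability bound}

\subsection{The spliced prior}
Let $Q_{n+1}$ be a point mass at an arbitrary word. Let $Q_{j,j',k}$ be the distribution of a word whose first $k$ letters are taken from a sample of $Q_j$, and whose last $n-k$ letters are taken from an independent sample of $Q_{j'}$.
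\begin{definition}
The \emph{spliced prior} is
$$Q^*\triangleq\frac1{n(n+1)}\sum_{j=1}^n\sum_{k=0}^nQ_{j,j+1,k}.$$
\end{definition}
The index $j$ lets the slope depend on the source block. The index $k$ fills the gap between two slopes one letter at a time.

\subsection{Random coding performance}
\begin{theorem}[Performance of the spliced prior]\label{thm:ach}
For every $P$, $n$ and $M$, the random code with prior $Q^*$ satisfies
$$\E\big(\dmin(\bX)-\psi(\bX)\big)_+\le7+\frac{3\Gamma+29\log(n+1)}{R}.$$
\end{theorem}

\begin{corollary}\label{cor:hmm}
For a hidden Markov source with $S$ states the bound holds with $\log((n+1)S)$ in place of $\Gamma$. For independent letters it holds with $\Gamma=0$.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:ach}]
For each $j\le n$ draw an auxiliary word $\bY_j$ from the conditional distribution $Q_j(\by)e^{(J_j(\bX)-d(\bX,\by))/\tau_j}$. By the equality in \eqref{eq:kkt}, its marginal is $Q_j$. The code is independent of $\bX$ and of these words. We omit the argument $\bX$ from $J_j$, $\psi$ and $\imath_k$.

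\underline{Step I: cutting a word.} Fix $j\le n$ and $k$, and split every block as $\bx=(\bx',\bx'')$ after $k$ letters. For $\by$ in the support of $Q_j$ let
$$m'(\bx',\by')=Q_j\big\{\bz:\lfloor d(\bx',\bz')\rfloor=\lfloor d(\bx',\by')\rfloor\big\},\qquad
\alpha(\by)=\sum_{\bx'}\frac{P(\bx')}{m'(\bx',\by')},$$
and define $m''$ and $\beta$ in the same way from the suffixes. Put
$$u_{jk}=d(\bX',\bY_j'),\quad v_{jk}=d(\bX'',\bY_j''),\quad a_{jk}=-\log m'(\bX',\bY_j'),\quad b_{jk}=-\log m''(\bX'',\bY_j'').$$
The integer part of a distortion takes at most $n+1$ values. Hence $\alpha_{jk}=\alpha(\bY_j)$ and $\beta_{jk}=\beta(\bY_j)$ have means at most $n+1$. Define $\xi_{jk}$ by
$$a_{jk}+b_{jk}=\frac{J_j-u_{jk}-v_{jk}}{\tau_j}+\imath_k+\log\alpha_{jk}+\log\beta_{jk}+\log\xi_{jk}.$$
Then
$$\E\xi_{jk}\le\sum_{\by}Q_j(\by)\sum_{\bx',\bx''}\frac{P(\bx')P(\bx'')}{m'(\bx',\by')\,m''(\bx'',\by'')\,\alpha(\by)\beta(\by)}=1 .$$
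With sums over all $n(n+1)$ pairs $(j,k)$, let
$$t_1=\max_k\imath_k+\log\Big(1+\sum\alpha_{jk}\Big)+\log\Big(1+\sum\beta_{jk}\Big)+\log\Big(1+\sum\xi_{jk}\Big)\ge0.$$
Jensen's inequality gives $\E t_1\le\Gamma+8\log(n+1)$, and for all $j,k$
\begin{equation}\label{eq:cut}
\tau_j(a_{jk}+b_{jk})+u_{jk}+v_{jk}\le J_j+\tau_jt_1 .
\end{equation}
For $j=n+1$ set $u_{jk}=k$, $v_{jk}=n-k$, $a_{jk}=b_{jk}=0$ and $J_j=n$. Then \eqref{eq:cut} and $J_j\le\psi+j$ hold for all $j\le n+1$, and for all $j,j'\le n+1$
\begin{equation}\label{eq:ballsplice}
Q_{j,j',k}\big\{\by:d(\bX,\by)\le u_{jk}+v_{j'k}+2\big\}\ge e^{-a_{jk}-b_{j'k}} .
\end{equation}

\underline{Step II: the opposite splice.} For $j\le n$ let $\eta_{jk}=\sum_{\by}Q_{j+1,j,k}(\by)e^{(J_j-d(\bX,\by))/\tau_j}$. By \eqref{eq:kkt}, $\E\eta_{jk}\le1$. Thus $t_2=\log(1+\sum\eta_{jk})$ has mean at most $2\log(n+1)$. Bounding $\eta_{jk}$ from below by \eqref{eq:ballsplice} gives
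\begin{equation}\label{eq:opposite}
\tau_j(a_{j+1,k}+b_{jk})+u_{j+1,k}+v_{jk}\ge J_j-2-\tau_jt_2 .
\end{equation}
Therefore
\begin{align}
\tau_j(a_{jk}+b_{j+1,k})+u_{jk}+v_{j+1,k}
&\overset{(a)}{\le}J_{j+1}+2+\tau_j(3t_1+t_2)\notag\\
&\overset{(b)}{\le}\psi+3+\tau_j(T+3t_1+t_2).\label{eq:splice}
\end{align}
\begin{itemize}
\item (a) adds \eqref{eq:cut} for $j$ and $j+1$ and subtracts \eqref{eq:opposite}. It uses $\tau_j\le\tau_{j+1}\le2\tau_j$ and $a_{j+1,k},b_{j+1,k}\ge0$.
\item (b) uses $J_{j+1}\le\psi+j+1$ and $j=\tau_jT$.
\end{itemize}

\underline{Step III: choosing the splice.} Let $t=3t_1+t_2+3\log(n+1)$ and $s=\psi+3+t/R$. Suppose first that $s\le n$. By \eqref{eq:cut}, $u_{1n}\le\psi+1+t_1/R<s$, while $u_{n+1,n}=n\ge s$. So there is a $j\le n$ with $u_{jn}<s\le u_{j+1,n}$. As $k$ runs from $0$ to $n$, the sum $u_{jk}+v_{j+1,k}$ moves from $u_{j+1,n}$ to $u_{jn}$ in steps of size at most one. For some $k$ it therefore lies in $[s,s+1]$. For this $k$, \eqref{eq:splice} and $\tau_j\le1/R$ give
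$$a_{jk}+b_{j+1,k}\le T-3\log(n+1).$$
By \eqref{eq:ballsplice}, $Q^*\{\by:d(\bX,\by)\le s+3\}\ge(n+1)/M$. The code misses this set with conditional probability at most $e^{-(n+1)}$. If instead $s>n$, then $\dmin\le s$ surely. In both cases the conditional mean of $(\dmin-\psi)_+$ is at most $6+t/R+ne^{-(n+1)}$. Finally, $\E t\le3\Gamma+29\log(n+1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hmm}]
At each cut there is a state $\omega$, with at most $S$ values, given which $\bX'$ and $\bX''$ are independent. Hence
$$e^{\imath_k}=\sum_\omega\frac{P(\omega|\bX')P(\omega|\bX'')}{P(\omega)}\le\sum_\omega\frac{P(\omega|\bX')}{P(\omega)}.$$
The right side has mean at most $S$, so $\Gamma\le\log\sum_k\E e^{\imath_k}\le\log((n+1)S)$. For independent letters $\imath_k=0$.
\end{proof}

\section{Converse bound}
\begin{theorem}\label{thm:conv}
If $W(\by|\bx)\le MQ(\by)$ for some prior $Q$, then under $P\times W$
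$$\E\big(\psi(\bX)-d(\bX,\bY)\big)_+\le\frac{\log(n+1)}R .$$
\end{theorem}
\begin{proof}
Let $\xi_j=M^{-1}e^{(J_j(\bX)-d(\bX,\bY))/\tau_j}$. By \eqref{eq:kkt}, $\E\xi_j\le1$. Now $\psi(\bX)-d(\bX,\bY)=\max_j\tau_j\log\xi_j\le R^{-1}\log(1+\sum_j\xi_j)$, and Jensen's inequality completes the proof.
\end{proof}
Together the two theorems give
\begin{equation}\label{eq:sandwich}
\E\psi(\bX)-\frac{\log(n+1)}R\le\hat D(P,M)\le D(P,M)\le\Drc(P,Q^*,M)\le\E\psi(\bX)+7+\frac{3\Gamma+29\log(n+1)}R .
\end{equation}
To this accuracy, the fixed-rate optimum is \eqref{eq:shannon} with the maximum taken inside the expectation.

The term $\Gamma$ cannot be dropped. Let $X_1=\dots=X_n$ be uniform on $M^2$ letters, with Hamming distortion. Each $J_\tau$ is constant by symmetry, so $\psi$ is at most the value in \eqref{eq:shannon}, which is at most $n/2$ by time sharing. But every code has distortion at least $n(1-1/M)$.

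\section{Worst-case redundancy}
From now on the source is memoryless, $P=P_X^n$, with single-letter distortion-rate function $D_{P_X}(R)$. Define
$$\Delta(n,M)\triangleq\sup\Big\{\tfrac1nD(P_X^n,M)-D_{P_X}(R)\Big\},$$
where the supremum is over all finite $\cX,\cY$, all $P_X$, and all $d:\cX\times\cY\to[0,1]$. The code may depend on the source. Let
$$B_1\triangleq\sqrt{\frac{T}{4\pi\,(2R+\log(1+T))}},\qquad
B_2\triangleq\frac{\sqrt n}2\big(\sqrt{2T}-\mu_M\big),\qquad B\triangleq\max\{B_1,B_2\}.$$

\begin{theorem}[Worst-case redundancy]\label{thm:minimax}
As $n\to\infty$, uniformly in $M\ge2$,
$$\Delta(n,M)=(1+o(1))\,B/n .$$
The upper bound is met by random coding with the prior $Q_Y^n$, where $Q_Y$ is the output distribution of any test channel that attains $D_{P_X}(R)$.
\end{theorem}

\begin{corollary}\label{cor:fixed}
If $R\to R_0\in(0,\infty)$, then $\Delta(n,M)\sim\sqrt{R_0/(4\pi n\log n)}$. This value is asymptotically attained with Hamming distortion on $\lceil\sqrt n\rceil+1$ letters.
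\end{corollary}

\begin{corollary}\label{cor:all}
As $n\to\infty$, $\sqrt n\,\sup_M\Delta(n,M)\to\frac12\max_{M\ge2}(\sqrt{2\log M}-\mu_M)$. In particular $\Delta(n,M)\le C/\sqrt n$ for all $n$ and $M$, with an absolute constant $C$.
\end{corollary}
Numerically the last maximum is at $M=3$, and the limit is about $0.318$.

The term $B_1$ comes from exchanging the maximum and the expectation. The term $B_2$ comes from the prefactor in the probability of a distortion ball. We bound the two losses separately, and show that they do not add up.

It suffices to treat sequences $M=M_n$ that are constant or tend to infinity. All $o(\cdot)$ and $O(\cdot)$ terms in the upper bound are uniform in the source. We have $\mu_M<\sqrt{2T}$ for every $M$, and $\sqrt{2T}-\mu_M\sim(\log T)/(2\sqrt{2T})$ as $M\to\infty$ \cite[Sec.~28.6]{Cramer}. Since also $\log(1+T)\le\log n+R$, there is an absolute $c>0$ with
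\begin{equation}\label{eq:Bsize}
B_2\ge c\sqrt{\frac nT},\qquad B_1^2\ge\frac{c\,(1+T)}{(1+R)\log n},\qquad\text{and}\quad B_2\sim\frac{\log T}{4\sqrt{2R}}\ \text{ if }M\to\infty .
\end{equation}
Using the first bound for $T\le\sqrt n$ and the second otherwise, $n^{1/5}\le B=O(\sqrt n)$ for large $n$.

We also use the mean central limit theorem \cite{Goldstein} in the following form. Let $\Xi$ be a sum of independent centered variables bounded by one in absolute value, with $\Var\Xi=\sigma^2$. Then $\Xi$ can be coupled with a standard Gaussian $G$ so that
\begin{equation}\label{eq:clt}
\E|\Xi-\sigma G|\le1,\qquad\text{and hence}\quad\big|\E\Xi_+-\sigma/\sqrt{2\pi}\big|\le1 .
\end{equation}

\subsection{The free energy of one letter}
Fix $Q_Y$ as in Theorem \ref{thm:minimax} and let
$$f_x(\tau)\triangleq-\tau\log\sum_yQ_Y(y)e^{-d(x,y)/\tau}=\min_V\big\{\E_V\,d(x,Y)+\tau D(V\|Q_Y)\big\},$$
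extended continuously to $\tau=0$. It is a nondecreasing concave function with values in $[0,1]$. For $\rho\ge0$ define
$$\phi_{\bx}(\rho)\triangleq\sup_{\tau\ge0}\Big(\sum_if_{x_i}(\tau)-\tau\rho\Big),\qquad
\bar\phi(\rho)\triangleq\sup_{\tau\ge0}\big(n\E f_X(\tau)-\tau\rho\big).$$
Taking $V$ to be the optimal test channel gives
\begin{equation}\label{eq:phibar}
\bar\phi(T)\le nD_{P_X}(R).
\end{equation}

\begin{lemma}\label{lem:curv}
Let $f=f_x$, $\tau>0$ and $r=f'(\tau)$. Then $0\le r\le\min\{1/\tau,1/(8\tau^2)\}$ and
$$-f''(\tau)\ge\tfrac12\,r^2\max\{1,r\}\,e^{-(1-f(\tau))/\tau}.$$
\end{lemma}
\begin{proof}
Let $\lambda=1/\tau$, $U=d(x,Y)$ with $Y\sim Q_Y$, and $p=e^{\lambda(f(\tau)-U)}$. Let $\delta$ and $v\le1/4$ be the mean and variance of $U$ under the density $p$. Differentiation gives $r=\E(p\log p)=\lambda(f(\tau)-\delta)\le\lambda$ and $dr/d\lambda=\lambda v$. Hence $r\le\lambda^2/8$. With $V=\lambda(U-\delta)$ we have $p=e^{r-V}$ and
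$$-f''(\tau)=\lambda^3v=\lambda\E(pV^2)\ge e^{-\lambda(1-f(\tau))}\,\lambda\E V^2 .$$
Since $\E p=1$, Jensen's inequality gives $\E V\ge r$. If $\lambda\ge1$, then $\lambda\E V^2\ge\max\{1,r\}r^2$. If $\lambda<1$, then $r<1$ and $|V|\le1$. As $\E(Ve^{-V})=0$, we get $r\le\E(V(1-e^{-V}))\le2\E V^2$, so $\lambda\E V^2\ge r^2/2$.
\end{proof}

The next lemma is the source of the logarithm in $B_1$. It says that a free energy cannot be nearly linear on an interval and also rise by nearly one there.

\begin{lemma}\label{lem:chord}
Let $f=f_x$, $0\le a<b$, $\ell=b-a$ and $L\ge1$. Put $Z=f(b)-f(a)$, $c(\tau)=f(\tau)-f(a)-Z(\tau-a)/\ell$ and $c^*=\max_{[a,b]}c$. Then
$$Z^2\le(1-\ell L)_+Z+10^4L^2e^Lc^* .$$
\end{lemma}
\begin{proof}
We may assume $Z>(1-\ell L)_+$. Let $\bar r=Z/\ell$ and $N=\bar r+L$, so that $1/\ell<N$. Since $Z\le1$,
$$Z-(1-\ell L)_+\le\ell\min\{\bar r,L\}\le2LZ/N .$$
It therefore suffices to prove $Z^2\le5000LNe^Lc^*$. Let $\epsilon=\ell/(4N)$. If $c^*\ge\epsilon\bar r/2=Z/(8N)$ we are done.

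Otherwise, recall that $c$ is concave with values in $[0,c^*]$. On $[b-2\epsilon,b-\epsilon]$ we thus have $|f'-\bar r|=|c'|\le c^*/\epsilon<\bar r/2$. By the mean value theorem this interval contains a point $\tau$ with $-f''(\tau)\le2c^*/\epsilon^2$. At this point $f(\tau)\ge\bar r(\tau-a)$ and $\tau-a\ge\ell(1-\frac1{2N})$, so
$$\frac{1-f(\tau)}\tau\le\frac1{\tau-a}-\bar r\le N+1-\bar r=L+1 .$$
Lemma \ref{lem:curv}, with $r\ge\bar r/2$ and $\max\{1,\bar r\}\ge N/(2L)$, gives
$$c^*\ge\frac{\epsilon^2}2\cdot\frac{\bar r^2}{16}\cdot\frac N{2L}\,e^{-L-1}=\frac{Z^2e^{-L}}{1024\,e\,LN},$$
and $1024\,e<5000$.
\end{proof}

\subsection{Exchanging the maximum and the expectation}
\begin{proposition}\label{prop:exchange}
Let $T/2\le T'\le T$, and let $\tau^*$ attain $\bar\phi(T')$. Then
$$\E\phi_{\bX}(T')\le\bar\phi(T')+B_1\Ind{\tau^*<1}+o(B).$$
\end{proposition}
\begin{proof}
Let $F(\tau)=\sum_if_{X_i}(\tau)-\tau T'$ and $H(\tau)=\bar\phi(T')-\E F(\tau)$. The function $H$ is convex, nonnegative, zero at $\tau^*$, and tends to infinity. Let $A=B\log n$ and $[a,b]=\{\tau\ge0:H(\tau)\le A\}$. Then $H(b)=A$, and either $H(a)=A$ or $a=0$. Let $Z_i,c_i,c_i^*$ be the quantities of Lemma \ref{lem:chord} for $f_{X_i}$. Put $\Xi=\sum_i(Z_i-\E Z_i)$ and $\sigma^2=\Var\Xi$.

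\underline{Step I: the variance.} We have $n\E Z_1=\ell T'+H(a)-H(b)\le\ell T$, so $z\triangleq\E Z_1\le\ell R$. The function $n\E c_1$ is the chord of $H$ minus $H$, so it is at most $A$. By concavity $c_1^*\le2c_1(\frac{a+b}2)$, and hence
\begin{equation}\label{eq:cstar}
n\E c_1^*\le2A .
\end{equation}
Define $L$ by $e^L=B/\log^4n$, so that $L$ is of order $\log n$. Lemma \ref{lem:chord} and \eqref{eq:cstar} give
$$\sigma^2\le nz\big((1-\ell L)_+-z\big)+O(B^2/\log n).$$
If $\ell L\ge1$, then $\sigma=o(B)$. If $\ell L<1$, then $\ell\ge z/R$ bounds the first term by
$$nz\Big(1-z\,\frac{R+L}R\Big)\le\frac T{4(R+L)} .$$
By \eqref{eq:Bsize}, $\frac12\log(1+T)\le L+\frac12\log(1+R)+O(\log\log n)=L+o(R+L)$. Hence $T/(4(R+L))\le(1+o(1))2\pi B_1^2$.

Now suppose that $\ell L<1$ and $\tau^*\ge1$. Then $a\ge1/2$, so $Z_1\le2\ell$ by Lemma \ref{lem:curv}, and $\sigma^2\le2\ell nz\le2T/L^2$. Also $R\le2T'/n=2\E f_X'(\tau^*)\le2$, so $T=O(B^2\log n)$ by \eqref{eq:Bsize}. Again $\sigma=o(B)$. In all cases
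\begin{equation}\label{eq:sigma}
\sigma/\sqrt{2\pi}\le B_1\Ind{\tau^*<1}+o(B).
\end{equation}

\underline{Step II: localization.} The difference $F(b)-F(\tau^*)$ has mean $-A$. Up to a constant it is the sum of the independent variables $\theta Z_i-c_i(\tau^*)\in[0,1]$, where $\theta=(b-\tau^*)/\ell$. Its variance is at most $2\sigma^2+4A=O(B^2)$. Bernstein's inequality \cite{BLM} gives $\PR\{F(b)\ge F(\tau^*)\}\le e^{-\Omega(\log^2n)}$. The same holds at $a$ when $a>0$. Outside these events the concave function $F$ attains its supremum in $[a,b]$. Moreover $\tau^*T'\le n$, because $\E F(\tau^*)\ge\E F(0)\ge0$. Thus $\sup F-F(\tau^*)\le2n$ always, and
$$\E\phi_{\bX}(T')\le\E\max_{[a,b]}F+o(1).$$

\underline{Step III: linearization.} On $[a,b]$,
$$F(\tau)=\E F(\tau)+\big(F(a)-\E F(a)\big)+\frac{\tau-a}\ell\,\Xi+\sum_i\big(c_i(\tau)-\E c_i(\tau)\big).$$
The concave function $c_i$ is the difference of two nondecreasing functions with values in $[0,c_i^*]$, the first being its running maximum. By Lemma \ref{lem:monotone} in the appendix and \eqref{eq:cstar}, the supremum of the last sum has mean at most $8\sqrt{2A}=o(B)$. Therefore $\E\max_{[a,b]}F\le\bar\phi(T')+\E\Xi_++o(B)$. Now apply \eqref{eq:clt} and \eqref{eq:sigma}.
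\end{proof}

\subsection{Memoryless random codes}
\begin{proof}[Proof of the upper bound in Theorem \ref{thm:minimax}]
Fix $\bx$ and draw the code from $Q_Y^n$. The distortion of one codeword has mean $\phi_{\bx}(0)$ and some variance $v\le n/4$.

\underline{Case I: $M$ is constant.} Applying \eqref{eq:clt} to each codeword gives $\E\dmin(\bx)\le\phi_{\bx}(0)-\mu_M\sqrt v+M$. A centered variable $\xi$ with $|\xi|\le1$ satisfies $\log\E e^{\lambda\xi}\le\lambda^2\Var\xi/(2(1-\lambda))$ for $0<\lambda<1$. Hence $\sum_if_{x_i}(\tau)\ge\phi_{\bx}(0)-v/(2(\tau-1))$ for $\tau>1$. Optimizing over $\tau$,
$$\phi_{\bx}(T)\ge\phi_{\bx}(0)-\sqrt{2Tv}-T .$$
So $\E\dmin(\bx)\le\phi_{\bx}(T)+B_2+O(1)$. Here $B_1=O(1)$, and the result follows from Proposition \ref{prop:exchange} and \eqref{eq:phibar}.

\underline{Case II: $M\to\infty$.} Let $u=50+\sqrt{n/T}$, which is $o(B)$ and eventually at most $\sqrt n$. Let
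$$t=\log(2\sqrt n/u)\le\tfrac12\log\min\{n,T\}+\log2,\qquad T'=T-t\sim T.$$
As in \cite[Sec.~III]{EF}, we can write $\dmin(\bx)=\tilde d(\bx,W_M)$. Here $\tilde d(\bx,\cdot)$ is the quantile function of the distortion of one codeword, and $W_M$ is the minimum of $M$ independent uniform variables. Lemma \ref{lem:ball} in the appendix gives $\tilde d(\bx,w)\le\phi_{\bx}(\log\frac1w-t)+2u$ for $w\le e^{-t}$. Let $s=\phi_{\bx}(0)+2u$ and $\Theta=(\log(MW_M))_+$, so that $\E\Theta\le1$. Then
\begin{align*}
\min\{\dmin(\bx),s\}&\le\phi_{\bx}\big((T'-\Theta)_+\big)+2u\\
&\overset{(a)}{\le}\phi_{\bx}(T')+\sqrt{n/2}\,\Big(\sqrt{T'}-\sqrt{(T'-\Theta)_+}\Big)+2u\\
&\le\phi_{\bx}(T')+\Theta\sqrt{n/(2T')}+2u .
\end{align*}
For (a), a positive maximizer $\tau$ in $\phi_{\bx}(\rho)$ satisfies $\rho=\sum_if'_{x_i}(\tau)\le n/(8\tau^2)$. So the continuous convex function $\phi_{\bx}$ has slope at least $-\sqrt{n/(8\rho)}$ at $\rho$.

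By Lemma \ref{lem:ball}, each codeword has distortion at most $s$ with probability at least $e^{-t}\ge1/(2\sqrt T)$. Separating one codeword from the others,
$$\E(\dmin(\bx)-s)_+\le\sqrt v\,e^{-(M-1)/(2\sqrt T)}=O(u).$$
Thus $\E\dmin(\bx)\le\phi_{\bx}(T')+O(u)$. Average over $\bx$, apply Proposition \ref{prop:exchange}, and use $\bar\phi(T')\le\bar\phi(T)+\tau^*t$ with \eqref{eq:phibar}:
$$\Drc(P_X^n,Q_Y^n,M)\le nD_{P_X}(R)+\tau^*t+B_1\Ind{\tau^*<1}+o(B).$$
If $\tau^*<1$, then $\tau^*t=O(\log n)=o(B)$. If $\tau^*\ge1$, then $T'=n\E f_X'(\tau^*)$ gives $\tau^*\le\sqrt{n/(8T')}$, so $\tau^*t\le(1+o(1))B_2$ by \eqref{eq:Bsize}. Either way the excess is at most $(1+o(1))B$.
\end{proof}

\subsection{Extremal sources}
We use Fano's inequality as follows. Let $V$ be a random string of $k$ letters from an alphabet of size at most $q+1$. Suppose it is reproduced by a code with $M$ words and $\bar e$ letter errors on average. Since $h(\epsilon)\le\gamma\epsilon+e^{-\gamma}$ for every $\gamma>0$,
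\begin{equation}\label{eq:fano}
(\gamma+\log q)\,\bar e\ge(H(V)-T)_+-ke^{-\gamma}.
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:minimax}]
If $M$ is constant then $B_1=o(B)$. If $R$ is bounded away from zero then $B_2=O(\log n)=o(B)$. Passing to subsequences, it suffices to attain $B_1$ when $M\to\infty$, and $B_2$ when $R\to0$.

\underline{The term $B_1$.} The \emph{erased source} with parameters $(p,q)$ equals $*$ with probability $1-p$, and is otherwise uniform on $\cY=\{1,\dots,q\}$. Its distortion is $\Ind{x\notin\{*,y\}}$. Take
$$\gamma=\tfrac12\log(1+T),\qquad q=\lceil e^{2R+\gamma}\rceil,\qquad w=\log q,\qquad p=R/w .$$
The channel that copies an unerased letter and replaces $*$ by a uniform letter has mutual information $pw=R$. So $D_{P_X}(R)=0$. The number $K$ of unerased letters has mean $T/w$ and variance $\sigma^2=np(1-p)\to\infty$. Apply \eqref{eq:fano} given the erasure pattern, and then \eqref{eq:clt}:
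$$(\gamma+w)D(P_X^n,M)\ge w\,\E(K-np)_+-npe^{-\gamma}\ge w\Big(\frac\sigma{\sqrt{2\pi}}-1\Big)-\sqrt{np}.$$
Here $w\to\infty$, $w\sigma=\sqrt{T(w-R)}\sim\sqrt{T(R+\gamma)}$ and $\gamma+w\sim2(R+\gamma)$. Hence $D(P_X^n,M)\ge(1-o(1))B_1$.

\underline{The term $B_2$.} Let a source letter $x$ be a table of $N$ independent fair bits. Let $\cY=\{1,\dots,N\}$, and let $d(x,y)$ be the $y$th bit of $x$. Define $\delta<1/2$ by $\log2-h(\delta)=R$. For $\delta<\delta'<1/2$, consider the channel proportional to $(\delta'/(1-\delta'))^{d(x,y)}$. As $N\to\infty$, its distortion tends to $\delta'$ and its mutual information to $\log2-h(\delta')<R$. So we can choose $N$ with $nD_{P_X}(R)\le n\delta+1$.

The distortion of every codeword has the $\mathrm{Bin}(n,\frac12)$ distribution and is an increasing function of independent bits. By Harris's inequality \cite{BLM}, $\dmin(\bX)$ stochastically dominates the minimum of $M$ independent such variables. If $M$ is constant, \eqref{eq:clt} gives
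$$D(P_X^n,M)\ge\tfrac n2-\tfrac{\sqrt n}2\mu_M-M,\qquad\text{while}\quad n\delta=\tfrac n2-\tfrac{\sqrt n}2\sqrt{2T}+o(\sqrt n).$$
The difference is $(1-o(1))B_2$.

If $M\to\infty$, let $\lambda=\log\frac{1-\delta}\delta\sim\sqrt{8R}$. Then
$$\PR\{\mathrm{Bin}(n,\tfrac12)=k\}=e^{-T+\lambda(k-n\delta)}\,\PR\{\mathrm{Bin}(n,\delta)=k\},$$
and the last probability is $O(n^{-1/2})$ uniformly in $k$. Summing over $k$ and over the codewords gives $\PR\{\dmin(\bX)\le n\delta+s\}\le Ce^{\lambda s}/(\lambda\sqrt n)$ for every real $s$, with an absolute constant $C$. Therefore
$$D(P_X^n,M)-n\delta\ge\frac{\log(\lambda\sqrt n/C)-1}\lambda\sim\frac{\log T}{4\sqrt{2R}}\sim B_2,$$
as required.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
Here $B=B_1$ for large $n$ and $\log(1+T)\sim\log n$, which gives the formula. For the second claim let $q=\lceil\sqrt n\rceil$. Give one letter probability $1-p$ and $q$ other letters probability $p/q$ each. Choose $p\sim2R/\log n$ so that $H(X)=R$. Then $D_{P_X}(R)=0$. Let $K$ count the rare letters, and let $w=\log\frac{q(1-p)}p\sim\frac12\log n$. Then
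$$H(\bX|K=k)=T+(k-np)w+\log\PR\{K=k\}.$$
Apply \eqref{eq:fano} given $K$, with $\gamma=\frac12\log n$, and use $H(K)\le\log(n+1)$:
$$(1+o(1))(\log n)\,D(P_X^n,M)\ge w\,\E(K-np)_+-\log(n+1)-\sqrt n .$$
By \eqref{eq:clt}, $D(P_X^n,M)\ge(1-o(1))\sqrt{nR_0/(4\pi\log n)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:all}]
For every $M$, $B_1/\sqrt n\le1/\sqrt{8\pi}<0.2$. For $M=2$ we have $\mu_2=1/\sqrt\pi$ and $B_2/\sqrt n>0.3$. So $\sup_MB=\sup_MB_2$, and this supremum is attained because $\sqrt{2\log M}-\mu_M\to0$. Small $n$ are covered by $\Delta\le1$.
\end{proof}

\section{Relation to known bounds}
For a fixed finite-alphabet memoryless source, Pilc \cite{Pilc} and Zhang, Yang and Wei \cite{ZYW} found the redundancy $|D_{P_X}'(R)|\frac{\log n}{2n}(1+o(1))$ under regularity conditions. Yang and Zhang \cite{YZ} treated abstract alphabets. Corollary \ref{cor:fixed} does not conflict with these results: its extremal sources change with $n$, and $R$ is the rate at which their distortion-rate function reaches zero. Linder, Lugosi and Zeger \cite{LLZ} proved the bound $O(\sqrt{\log n/n})$ for bounded real memoryless sources under squared error. Mahmood and Wagner \cite{MW} obtained a minimax redundancy of order $n^{-1/2}$, up to logarithms. Their problem is different: universal variable-length coding on fixed alphabets under an almost-sure distortion constraint.

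For variable-length codes under average distortion, an overhead logarithmic in the total rate is possible on any alphabets \cite{LE}. Sharper results of this kind appear in \cite{FHAL,Fan}. A variable-length code can use one slope for all source blocks, and so does not pay for the exchange of maximum and expectation in \eqref{eq:sandwich}.

The function $J_\tau/\tau$ is, up to an additive constant, the $d$-tilted information of \cite{KV}. The proof of Theorem \ref{thm:conv} is the Kuhn--Tucker argument of \cite{Kont,KV}, applied to $n$ slopes at once. The new part of \eqref{eq:sandwich} is the matching achievability. Expansions at a fixed excess-distortion probability, for a fixed source, are given in \cite{KV,Tan}.

Mixtures of priors are a standard tool in universal lossy coding \cite{KZ}. Here the source is known, and the mixture serves to control the rate. The erased source is the $q$-ary form of erasure quantization \cite{MY}. The gap bounded in Proposition \ref{prop:exchange} is analogous to the gap between a random knapsack problem and its deterministic relaxation; see \cite{Lueker} for random knapsacks.

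\section{Prior optimization}
For a memoryless source, \eqref{eq:sandwich} solves the optimization problem of \cite{EF} to within $7+30R^{-1}\log(n+1)$ in total distortion. The prior $Q^*$ is obtained from $n$ single-letter convex programs, and each of its components is memoryless with one change point. The next theorem shows that a single product prior cannot replace it. Define
$$\Lambda(n,M)\triangleq\sup\ \frac1n\Big\{\min_{Q\text{ product}}\tilde D(1/M,Q)-D(P_X^n,M)\Big\},$$
with the same supremum as in $\Delta(n,M)$. The factors of $Q$ need not be equal.

\begin{theorem}[The price of a memoryless prior]\label{thm:memory}
There is an absolute $c>0$ such that, if $R\to R_0\in(0,\infty)$, then
$$(c-o(1))\sqrt{\frac{R_0}{n\log n}}\le\Lambda(n,M)\le(1+o(1))\sqrt{\frac{R_0}{4\pi n\log n}} .$$
\end{theorem}
By \eqref{eq:rcfeasible}, the lower bound also applies to random coding with any product prior. It shows too that the converse of \cite{EF} becomes false when it is restricted to product priors.

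\begin{proof}
The upper bound follows from \eqref{eq:rcfeasible}, Theorem \ref{thm:minimax} and $D(P_X^n,M)\ge nD_{P_X}(R)$.

For the lower bound fix an integer $\kappa\ge3$, and let $q=n^\kappa$, $w=\log q$ and $p=R/w$. A source letter is $(a,s)$, where $a$ comes from the erased source $(p,q)$ and $s$ is an independent fair sign. A reproduction letter is $(\hat a,\hat s)\in\{1,\dots,q\}\times\{0,\pm1\}$, and
$$2d=\Ind{a\notin\{*,\hat a\}}+\Ind{\hat s=-s}+\frac{\log2}{2w}\Ind{\hat s=0}.$$
For a pair of blocks let $K$ count the unerased letters and $N$ the nonzero $\hat s_i$. Let $F$ be the sum over the block of the first two indicators. Put $z=K-np$, $k=N(\log2)/w$ and $\sigma^2=np(1-p)$. Then
$$2d(\bx,\by)=F-\frac k2+\frac{n\log2}{2w}.$$

\underline{A prior with memory.} Draw the $\hat a_i$ uniformly, and draw $N$ uniformly from $\{0,\dots,n\}$. Let the first $N$ of the $\hat s_i$ be fair signs and the rest zero. Let $T'=T-2\log(n+1)$ and $m=\min\{K,\lfloor T'/w\rfloor\}$. Consider the words that match the first $m$ unerased letters, have $N=\min\{n,\lfloor(T'-mw)/\log2\rfloor\}$, and have no wrong sign. They have probability at least $(n+1)/M$, so the random code misses them with probability at most $e^{-(n+1)}$. For such a word
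$$F\le z_++O(1),\qquad k\ge\min\{z_-,\,n(\log2)/w\}-O(1).$$
Also $\E(z_--n(\log2)/w)_+\le\sigma^2w/(n\log2)=O(1)$, and $\E z_-=\E z_+$. Hence some code satisfies
\begin{equation}\label{eq:mem}
\E(F-k/2)\le\tfrac12\E z_++O(1).
\end{equation}

\underline{Product priors.} Under a product prior $Q$, $N$ is a sum of independent indicators, with some mean $\bar N$. The Chernoff bound gives $Q\{N=l\}\le e^{-(\sqrt l-\sqrt{\bar N})^2}$. Let
$$\Sigma=wK+N\log2-(w+\log n)F+(\sqrt N-\sqrt{\bar N})^2 .$$
For a fixed reproduction word, each $a_i$ and each $s_i$ contributes a factor at most $1+1/n$ to the mean of $e^\Sigma$. So $\E_{P\times Q}\,e^\Sigma\le e^2(n+1)$. Under any channel $W\le MQ$ it follows that $\E e^{\Sigma-T}\le e^2(n+1)$, and hence $\E(\Sigma-T)_+=O(w)$.

Let $g=(\sqrt N-\sqrt{\bar N})^2/w$ and $\zeta=z+k+g$. Since $T=npw$, we have $(\Sigma-T)/w=\zeta-(1+1/\kappa)F$. As $F\ge0$ and $k=\zeta-z-g$,
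$$F-\frac k2+\frac{(\Sigma-T)_+}w\ge\Big(1-\frac1\kappa\Big)\zeta_+-\frac k2\ge\frac z2+\frac12\Big(1-\frac2\kappa\Big)(g+|\zeta|).$$
Now $g+|\zeta|\ge\max\{g,|z+k|\}$. For $z\ge0$ this is at least $z$. For $z<0$ let $\nu=\bar N(\log2)/w$. Then $g\ge(\sqrt k-\sqrt\nu)^2$ and $|z+k|\ge(\sqrt k-\sqrt{|z|})^2$, so the maximum is at least $\frac14(\sqrt{|z|}-\sqrt\nu)^2$. The variable $z/\sigma$ has unit variance and converges in distribution to a standard Gaussian $G$. Hence
$$\min_{\nu\ge0}\E\big((\sqrt{|z|}-\sqrt\nu)^2\,\Ind{z<0}\big)=\big(\tfrac12v_0+o(1)\big)\sigma,\qquad v_0\triangleq\Var\sqrt{|G|}>0 .$$
Thus, uniformly over product priors $Q$ and channels $W\le MQ$,
$$\E(F-k/2)\ge\frac12\Big(1-\frac2\kappa\Big)\Big(\E z_++\frac{v_0\sigma}8\Big)-o(\sigma).$$
Since $\E z_+\sim\sigma/\sqrt{2\pi}$, for a large absolute constant $\kappa$ this exceeds the bound \eqref{eq:mem} by a fixed positive multiple of $\sigma$. Finally, $\sigma\sim\sqrt{nR_0/(\kappa\log n)}$.
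\end{proof}

\section{Concluding remarks}
For bounded additive distortion and finite-state sources, the optimal total distortion at a fixed rate is determined to within $O(\log n)$ by the solutions of Shannon's problem, whatever the finite alphabets. For memoryless sources the largest gap to Shannon's function at a fixed rate has order $1/\sqrt{n\log n}$ per letter, and so does the largest gain from memory in the prior. We have not determined the constant in Theorem \ref{thm:memory}, nor the worst-case redundancy of sources with memory. The bounds also do not resolve the term of order $1/n$ for a fixed source.

\appendix[Technical lemmas]
\begin{lemma}\label{lem:monotone}
Let $g_1,\dots,g_n$ be independent random continuous nondecreasing functions from $[a,b]$ to $[0,1]$. Then
$$\E\sup_\tau\Big|\sum_i\big(g_i(\tau)-\E g_i(\tau)\big)\Big|\le4\Big(\sum_i\E g_i(b)\Big)^{1/2}.$$
\end{lemma}
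\begin{proof}
Let $I_i(\tau)=\Ind{U_i<g_i(\tau)}$ with independent uniform $U_i$, and let $\epsilon_i$ be independent fair signs. By Jensen's inequality and symmetrization, the left side is at most $2\E\sup_\tau|\sum_i\epsilon_iI_i(\tau)|$. The sets $\{i:I_i(\tau)=1\}$ increase with $\tau$. Given the $I_i$, the sums are therefore positions of a simple random walk with $\sum_iI_i(b)$ steps. Doob's inequality bounds the expected supremum by twice the square root of the number of steps. Jensen's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:ball}
For every $\bx$, every $\rho\ge0$ and every $50\le u\le\sqrt n$,
$$Q_Y^n\{\by:d(\bx,\by)\le\phi_{\bx}(\rho)+2u\}\ge\frac u{2\sqrt n}\,e^{-\rho}.$$
\end{lemma}
\begin{proof}
Under any product distribution, $d(\bx,\bY)$ is within $u$ of its mean with probability at least $u/(2\sqrt n)$. To see this, let $v\le n/4$ be its variance. If $v\le u^2/2$, use Chebyshev's inequality. Otherwise $u/\sqrt v<\sqrt2$, and the corresponding Gaussian probability is at least $0.29u/\sqrt v$. The Berry--Esseen theorem holds with constant one \cite{Shev}, so the two distribution functions differ by at most $1/\sqrt v$. The probability is then at least $(0.29u-2)/\sqrt v\ge u/(2\sqrt n)$.

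Let $s=\phi_{\bx}(\rho)$. If $s+u\ge\phi_{\bx}(0)$, apply this observation to $Q_Y^n$. Otherwise consider the product distributions
$$V_\tau(\by)=Q_Y^n(\by)\exp\Big(\Big(\sum_if_{x_i}(\tau)-d(\bx,\by)\Big)\Big/\tau\Big).$$
As $\tau$ runs over $(0,\infty)$, their mean distortion moves continuously from $\sum_if_{x_i}(0)\le s$ to $\phi_{\bx}(0)$. Choose $\tau$ so that it equals $s+u$. The event $s\le d(\bx,\bY)\le s+2u$ then has $V_\tau$-probability at least $u/(2\sqrt n)$. On this event $V_\tau\le e^\rho Q_Y^n$, because $\sum_if_{x_i}(\tau)-\tau\rho\le s$.
\end{proof}

\end{document}
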